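# Mixture Models with Lévy Noise Learn Every Well-Separated Mode in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed noise has been reported to protect generative models from mode collapse on imbalanced data. We prove such a protection for a model that can be analyzed completely: the Lévy-Itô model of a finite mixture, trained by likelihood. The data lie in dimension $d\ge3$ and form $n$ clusters whose radius is polynomially small relative to their separation. Their positions and unequal weights are otherwise arbitrary. Training adds a gradient step, an EM step and a small Gaussian perturbation. With isotropic $\alpha$-stable noise, for any $\alpha\in(0,2)$, it finds all $n$ modes with high probability in polynomially many iterations. It needs only $n$ components, and it succeeds from every start that is bounded and inverse-polynomially far from the modes. One final update recovers each mode's probability to small relative error. With Gaussian or stretched-exponential noise, the same procedure can miss all but one of the rare modes for exponentially long, for any number of components.

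## 1 Introduction

Yoon et al. [1] introduced the Lévy-Itô Model (LIM), a score-based generative model driven by an isotropic $\alpha$-stable process. One of their main motivations was imbalanced data. In their experiments LIM reproduced rare modes more faithfully than a Brownian diffusion, and they attributed this to the heavy tails of the noise.

An explanation must involve an imperfection of the model, since an exact probability flow reproduces the data under either noise. We study the imperfection caused by optimization. This is a real obstacle even for finite mixtures. With three or more well-separated Gaussian components, the likelihood has bad local optima, in which several components share one mode while another component straddles several modes [6]. The known polynomial-time remedy for gradient training is to start with so many components that every mode already has one [7]. That requires at least $1/p_{\min}$ components, where $p_{\min}$ is the probability of the rarest mode.

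We show that Lévy noise removes this obstacle for well-separated data. Under a power-law kernel, a mode that has acquired a component stops attracting the others. The remaining modes then exert forces whose potential is strictly subharmonic, and this rules out stable equilibria. Two difficulties stand between this picture and a polynomial bound. In high dimension, some components receive exponentially small gradients. Also, two components that reach one mode together are both trapped there. Most of the proof deals with these two issues.

Our results are as follows.

- For $d\ge3$ and polynomially separated clusters, noisy likelihood training with $\alpha$-stable noise recovers every mode and its probability in polynomial time. It uses any number $m\ge n$ of components, and requires no general position or balance (Theorem 4.1).
- In the small-noise limit, the loss of the modes not yet found has negative curvature at every near-critical point. In the metric of EM, the curvature bound depends only on $\alpha$ and $d$ (Theorem 4.2).
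- On data covered by Theorem 4.1, the same training fails under Gaussian and stretched-exponential noise (Theorem 5.1).

To our knowledge, Theorem 4.1 is the first polynomial-time global guarantee for a local likelihood method that uses only as many components as modes, with any number of modes and unknown unequal weights.

## 2 Related works

Heavy-tailed generative models include LIM [1], its discrete-time counterpart [2] and Student-$t$ diffusions [3]. Recent theory bounds their sampling and tail errors [4, 5]. Those bounds do not say whether training finds the modes.

For Gaussian mixtures, global convergence is known for two balanced components, both for EM [8, 9] and for the denoising objective [10]. Jin et al. [6] showed that randomly initialized EM fails with probability $1-e^{-\Omega(n)}$ on some well-separated $n$-component mixtures. Our lower bound adapts their clustered construction.

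The closest positive result is due to Zhou et al. [7]. They prove polynomial-time convergence of gradient EM with $m\gtrsim p_{\min}^{-1}\log(n/p_{\min})$ components initialized from the data. They need much less separation than we do, and they obtain convergence to the exact parameters. We need only $m=n$, and no component has to start near a rare mode. On the line, free weights remove the bad population optima, but escape from a stationary point can take exponentially long [11].

Several of our ingredients have precedents. Inverse-power assignments are used in $k$-harmonic means and power $k$-means to reduce sensitivity to initialization [12, 13]. Earnshaw's principle, that a harmonic potential has no stable equilibrium, has been applied to quadratic kernel losses [14, 15]. The two-trajectory argument for leaving a saddle comes from [16], and the Girsanov comparison of a diffusion with its discretization from [17].

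## 3 Background

### 3.1 Isotropic alpha-stable distributions

Fix $\alpha\in(0,2)$ and put $s=d+\alpha$. Let $k=k_\gamma$ be the density on $\mathbb R^d$ with characteristic function $e^{-\gamma^\alpha|\xi|^\alpha}$. It is a scale mixture of Gaussians, and it decays like $|z|^{-s}$ [21]. Define the positive radial function $u$ by
$$\nabla\log k(z)=-u(z)\,z .$$
We write $\mathbb B(x,r)$ for a closed Euclidean ball.

### 3.2 The Lévy-Itô model of a finite mixture

Let $X_0\sim\sum_{j\le m}w_j\delta_{\theta_j}$ and $X_t=X_0+L_t^\alpha$. We call the points $\theta_j$ *centers*. By Theorem 4.4 of [1], stated there for $\alpha>1$, the fractional score is
$$S_t^{(\alpha)}(x)=-\frac1{\alpha t}\Big(x-\sum_j\mathbb P(X_0=\theta_j\mid X_t=x)\,\theta_j\Big).$$
This is one attention layer whose keys and values are the centers. The probability fractional ODE, stopped at time $\gamma^\alpha$, generates the density
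$$q_{\theta,w}(x)=\sum_{j=1}^m w_j\,k(x-\theta_j).\tag{1}$$
Only (1) is used below.

## 4 Training with Lévy noise

### 4.1 Loss function

Let $\mu$ be the data distribution, which may be the empirical measure of a training set. While the centers are trained, the weights are held at $1/m$. The loss is the negative log-likelihood
$$F(\theta)=-\mathbb E_{X\sim\mu}\log\frac1m\sum_jk(X-\theta_j).$$
Define
$$r_j(x)=\frac{k(x-\theta_j)}{\sum_lk(x-\theta_l)},\qquad M_j=\mathbb E\big[r_j(X)u(X-\theta_j)\big],\qquad \bar x_j=\frac{\mathbb E\big[r_j(X)u(X-\theta_j)X\big]}{M_j}.$$
Then $-\nabla_jF=M_j(\bar x_j-\theta_j)$. The map $\theta_j\mapsto\bar x_j$ is the usual EM update for a mixture of Gaussian scale mixtures [18]. We add the two directions and update all centers simultaneously:
$$\theta_j\leftarrow\theta_j+h\,b_j(\theta)+\sqrt{2\zeta h}\;\xi_j,\qquad b_j=(1+M_j)(\bar x_j-\theta_j).\tag{2}$$
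The $\xi_j$ are fresh standard Gaussian vectors. After the last step we set $w_j=\mathbb E[r_j(X)]$, which is one EM update of the weights. No center is ever reseeded, split or removed.

### 4.2 Recovery of all modes

A single parameter $Q$ bounds the size of the problem.

**Theorem 4.1** (Recovery of all modes). *For each $\alpha\in(0,2)$ there are positive integers $Q_0,c_1,\dots,c_4$ with the following property. Let $Q\ge Q_0$ be an integer, and set*
$$T=Q^{c_1},\qquad\zeta=Q^{-c_2},\qquad\gamma=Q^{-c_3},\qquad h=Q^{-c_4}.$$
*Assume $3\le d\le Q$, $n\le m\le Q$, and:*

1. *$\mu=\sum_{i\le n}p_i\mu_i$, where $p_i\ge1/Q$ and $\mu_i$ is any probability measure on $\mathbb B(x_i,\gamma)$. The modes $x_i\in\mathbb B(0,1)$ are at mutual distance at least $1/Q$.*
2. *The initial centers lie in $\mathbb B(0,1)$, at distance at least $1/Q$ from every mode.*

*Then, with probability at least $1-1/Q$, after $T/h$ steps of (2) every mode has a center within distance $Q^{-3}$, and*
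$$\left|\frac{q_{\theta,w}\big(\mathbb B(x_i,Q^{-2})\big)}{p_i}-1\right|\le\frac1Q\qquad\text{for every }i.$$

The procedure needs to know $Q$, but not $n$, the weights or the geometry. A uniformly random start in the unit ball violates the second assumption with probability at most $mnQ^{-d}\le1/Q$. The first assumption holds with high probability for a large training set drawn from a Gaussian mixture with sufficiently large polynomial separation.

The theorem also holds for the Student kernel $k(z)\propto(1+|z|^2/\gamma^2)^{-(d+\alpha)/2}$, with any fixed $\alpha>0$. The proof uses the kernel only through Lemma A.1, which is elementary in that case.

### 4.3 The loss of the uncovered modes

Suppose that some modes already have a center. Let $U$ index the other modes and $V$ the other centers, so that $|V|\ge|U|$. For small $\gamma$, the centers in $V$ see only the loss
$$F_U(\theta)=-\sum_{i\in U}p_i\log q_i,\qquad q_i=\beta_i+\sum_{j\in V}\ell_{ij}^{-s},\qquad\ell_{ij}=|x_i-\theta_j|.\tag{3}$$
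The constants $\beta_i\ge0$ account for the settled centers. The counterpart of $M_j$ is $M_j^U=s\sum_{i\in U}p_i\ell_{ij}^{-s-2}/q_i$.

**Theorem 4.2** (Negative curvature). *Let $|V|\ge|U|\ge1$. At every $\theta$ with all $\ell_{ij}>0$, there is $z\ne0$ such that*
$$z^\top\nabla^2F_U\,z\le-\Big(\frac{2+\alpha}{d}-\frac{D}{\sum_{i\in U}p_i}\Big)\sum_{j\in V}M_j^U|z_j|^2,\qquad D=\sum_{j\in V}\frac{|\nabla_jF_U|^2}{M_j^U}.$$

The direction $z$ may move all the free centers together. A dimension count produces it, and this is why $m=n$ suffices.

Theorem 4.1 is proved in four parts. Appendix A gives estimates for the kernel. Appendix B shows that a center which approaches an uncovered mode starts a race with exactly one winner, and that no other center later joins the winner. Appendix C proves Theorem 4.2 and bounds the time until the next race. Appendix D combines these facts and passes to discrete time.

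## 5 Mode estimation with light tails

The update (2) is defined for other radial kernels as well. Consider
$$k(z)\propto\exp\big(-(1+|z|^2/\gamma^2)^{\beta/2}\big),\qquad0<\beta\le2.\tag{4}$$
The case $\beta=2$ is Gaussian. Smaller values of $\beta$ give exponential and stretched-exponential tails.

**Theorem 5.1** (Mode collapse). *For each $\beta\in(0,2]$ there are $R,c_\beta>0$ with the following property. Let $m\ge3$, and let $z_\pm\in\mathbb R^d$ be at distance one. Let $\mu$ have mass $1-1/m$ in $\mathbb B(z_-,R)$ and mass $1/m$ in $\mathbb B(z_+,R)$. Start one center in $\mathbb B(z_+,2R)$ and the others in $\mathbb B(z_-,2R)$.*

*Run (2) with kernel (4), $\gamma\le c_\beta(\log m)^{-1/\beta}$ and $h\le\gamma^2/3$. Except with probability*
$$m\,(1+Te^{d/6})\,e^{-R^2/(4\zeta)},$$
*only one center comes within distance $1/2$ of $\mathbb B(z_+,R)$ during the first $T/h$ steps.*

The proof is in Appendix E. To compare the two noises, put one common mode at $z_-$ and $n-1$ rare modes near $z_+$, with $3\le n\le m$. Draw the centers from the data and perturb each uniformly in a ball of radius $R$. The start in Theorem 5.1 then occurs with probability $(1-1/m)^{m-1}\ge1/e$.

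With the parameters of Theorem 4.1, light-tailed training from that start finds at most one rare mode for a time exponential in $Q$. On the same data and from the same random start, Lévy training finds all of them with probability tending to one as $Q$ grows.

## 6 Limitation

The theorems concern a mixture parameterization trained by likelihood on clean data. They do not cover deep networks or the fractional denoising score matching loss of [1]. The exponents are large, and the separation condition is strong. Data this well separated are easy to cluster by combinatorial methods, so the content of the result is that local training succeeds. The analysis uses all three terms of (2), and it uses $d\ge3$ to keep moving centers away from modes that are already covered.

## 7 Conclusion

For well-separated data in dimension at least three, the tail of the noise can decide whether likelihood training of a mixture collapses. With stable noise, the update (2) finds every mode in polynomial time with the minimum number of components. With Gaussian or stretched-exponential noise it can fail for exponentially long. This gives a rigorous basis, within a tractable model, for the robustness to imbalance observed in [1].

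## A Conventions and kernel estimates

For a large integer $c$, set
$$\epsilon=Q^{-6},\quad\omega=Q^{-c},\quad T=\omega^{-7},\quad\zeta=\omega^{20},\quad\eta=\zeta^5,\quad a=\eta^4,\quad\gamma=a^{\lceil4+3/\alpha\rceil}.$$

The letter $K$ denotes a power of $Q$ whose exponent depends only on $\alpha$, and not on $c$. It may change from line to line. We choose $c$ so large that $K\sqrt\omega$ is small for each of its finitely many occurrences. The letter $\Lambda$ denotes a power of $Q$ whose exponent may also depend on $c$. We choose $Q_0$ last. Note that $3\le s\le2Q$.

**Lemma A.1.** *The functions $k$ and $u$ are nonincreasing in $|z|$, and:*

1. *For $|z|\ge a/2$, we have $k(z)=c_k|z|^{-s}(1+O(a^3))$ and $u(z)=s|z|^{-2}(1+O(a^3))$.*
2. *Everywhere, $u\le\Lambda$ and $|\nabla\log u(z)|\le\Lambda|z|$.*
3. *The mass of $k$ outside $\mathbb B(0,a)$ is $O(a^3)$.*

*Proof.* Let $f$ be the density of the positive stable law with Laplace transform $e^{-\lambda^{\alpha/2}}$. Its boundedness and its series expansion at infinity [19, XVII.6] give
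$$|f(v)-c_\alpha v^{-1-\alpha/2}|\le C_\alpha v^{-1-\alpha}\qquad(v>0).$$
At scale $\gamma=1$,
$$k(z)=\int_0^\infty(4\pi v)^{-d/2}e^{-|z|^2/4v}f(v)\,dv,$$
and $uk$ is the same integral with an extra factor $1/(2v)$. Thus $k$ is decreasing and log-convex in $|z|^2$, so $u$ is nonincreasing.

Apply $\int_0^\infty v^{-1-t}e^{-|z|^2/4v}dv=\Gamma(t)(4/|z|^2)^t$ to both integrals, and use $\Gamma(x+t)/\Gamma(x)\le(x+t)^t$. After rescaling, this gives the two power laws with relative error $O((\sqrt d\,\gamma/|z|)^\alpha)$, which proves (1).

Fourier inversion gives $u(0)=\gamma^{-2}\Gamma(\frac{d+2}\alpha)/(d\,\Gamma(\frac d\alpha))\le\Lambda$. The function $uk$ is a constant multiple of the radial stable density in dimension $d+2$. Hence $\nabla\log u=(u-u^+)z$, where $u^+$ is the function $u$ of that dimension. This proves (2).

Finally, $\int_v^\infty f\le Cv^{-\alpha/2}$. Conditioning on the Gaussian factor bounds the mass in (3) by $O((\sqrt d\,\gamma/a)^\alpha)$. ∎

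Let $x\in\mathbb B(x_i,\gamma)$. We will use two consequences of the lemma.

- If $\ell_{ij}\ge a$, then $k(x-\theta_j)=c_k\ell_{ij}^{-s}(1+O(a^2))$ and $u(x-\theta_j)=s\ell_{ij}^{-2}(1+O(a^2))$.
- If $\ell_{ij}\ge\eta$ and another center is within $2a$ of $x_i$, then
$$r_j(x)\le\frac{k(\eta/2)}{k(3a)}\le2(6a/\eta)^s.\tag{5}$$

Also, $\log(r_ju)$ is $\Lambda$-Lipschitz in $\theta\in\mathbb B(0,3)^m$, uniformly over the data. So $b$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz on that set. Globally, $b$ is locally Lipschitz with linear growth.

Until Appendix D we study the continuous version of (2),
$$d\theta_j=b_j(\theta)\,dt+\sqrt{2\zeta}\,dB_j.\tag{6}$$
Its solution is a deterministic function of the driving path.

**Lemma A.2.** *Suppose $\ell_{ij}\le1/(2Q)$.*

1. *If every center is at distance at least $a$ from $x_i$, then*
$$\Big|b_j-p_is\,r_{ij}\frac{x_i-\theta_j}{\ell_{ij}^2}\Big|\le Q^3,\qquad\text{where }r_{ij}=\frac{\ell_{ij}^{-s}}{\sum_l\ell_{il}^{-s}}.$$
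2. *If $\ell_{ij}\ge\eta$ and another center is within $2a$ of $x_i$, then $|b_j|\le Q^3$.*

*Proof.* Write $b_j=(\bar x_j-\theta_j)+\mathbb E[r_j(X)u(X-\theta_j)(X-\theta_j)]$. The first term has norm at most 3. Data from other modes are at distance at least $1/(3Q)$ from $\theta_j$, so they contribute at most $6sQ\le12Q^2$.

In case (1), mode $i$ contributes the displayed term with error $O(a^2s/a)\le1$. In case (2), by (5) it contributes at most $2(6a/\eta)^s\cdot4s/\eta\le1$. ∎

## B Capture of a mode

Put $Z_i=\min_j\ell_{ij}^2$. Mode $i$ is *approached* at the first time $\sigma_i$ when $Z_i=\epsilon^2$. It is *covered* at the first time $\tau_i$ when $Z_i=a^2$. The center that covers it is its *owner*.

**Lemma B.1.** *Each of the following holds except with probability $e^{-Q}$.*

1. *If $a\le y\le\epsilon$ and $Z_i\le y^2$ at a stopping time, then mode $i$ is covered within a further time $8Q^2y^2$.*
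2. *$Z_i<4a^2$ throughout $[\tau_i,T]$.*
3. *$|\theta_j|<3$ throughout $[0,T]$.*

*Proof.* By Tanaka's formula, $dZ_i$ is the differential of $\ell_{ij}^2$ for a nearest center $j$, minus a nondecreasing term. Its martingale part has quadratic variation $8\zeta Z_i\,dt$. A nearest center has $r_{ij}\ge1/m$. So when $a^2\le Z_i\le4\epsilon^2$, Lemma A.2 bounds the drift above by
$$-2sp_i/m+4\epsilon Q^3+2\zeta d\le-Q^{-2}.$$

Let $\lambda=(32Q^2\zeta y^2)^{-1}$, and measure time from the given stopping time. Then $\exp(\lambda(Z_i+t/(2Q^2)))$ is a supermartingale while $a^2\le Z_i\le4y^2$. If (1) fails, its exponent rises from at most $\lambda y^2$ to at least $4\lambda y^2$. This has probability at most
$$e^{-3\lambda y^2}=e^{-3/(32Q^2\zeta)}\le e^{-Q^2}.$$

For (2), take $y=a$. The drift of $e^{\lambda Z_i}$ is nonpositive on $[y^2,4y^2]$, and at most $\Lambda e^{\lambda y^2}$ below $y^2$. Optional stopping bounds the probability of reaching $4y^2$ by $(1+\Lambda T)e^{-3\lambda y^2}\le e^{-Q}$.

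For (3), apply the last argument to $|\theta_j|^2$ with $y=3/2$. Since $|\bar x_j|\le1+\gamma$, its drift is at most $-1$ on $[y^2,4y^2]$. ∎

**Lemma B.2** (A race has one winner). *Except with probability $K\zeta^{1/8}+Ke^{-Q}$, there is no time up to $\tau_i$ at which two centers are closer than $\zeta^3$ to $x_i$.*

*Proof.* Condition on the past at the first time the nearest center is at distance $\zeta^2$, and restart the clock. Measure length in units of $\zeta^2$ and time in units of $\zeta^4$. Write $\ell_j$ for the rescaled distance from $\theta_j$ to $x_i$. The noise in (6) is unchanged, and the error in Lemma A.2 becomes at most $\zeta$. We stop at $\tau_i$ or at time $8Q^2$, whichever is first. By Lemma B.1 we may assume that $\tau_i$ is first.

*Far centers.* Call a center *near* if its distance at the restart is at most $1/(4Q)$ in the original units. Any other center must cross an annulus of width $1/(8Q)$ to come within $1/(8Q)$ of $x_i$. In the original units, its drift there is at most $2Q^3$, and the available time is $8Q^2\zeta^4$. Except with probability $Ke^{-Q}$, no such crossing occurs. These centers then contribute at most $\zeta$ to $q=\sum_l\ell_l^{-s}$.

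*A common clock.* Set $\nu=s+2$ and $Y_j=\ell_j^\nu$, so that $\min_jY_j(0)=1$. For a near center, as long as $Y_j\le3Y_j(0)$, Lemma A.2 and Itô's formula give
$$dY_j=-dI+D_j\,dt+dN_j,\qquad dI=\frac{\nu p_is}{q}\,dt,\qquad|D_j|\le K\zeta Y_j(0).$$
The increasing process $I$ is the same for all centers. The $N_j$ are orthogonal martingales, with
$$d\langle N_j\rangle=2\zeta\nu^2Y_j^{2-2/\nu}dt\le K\zeta Y_j(0)^2dt.$$
By the exponential martingale inequality, except with probability $Ke^{-Q}$,
$$|Y_j(t)-Y_j(0)+I_t|\le K\sqrt\zeta\,Y_j(0)\tag{7}$$
for all near centers and all times considered. In particular, the level $3Y_j(0)$ is never reached.

Let $\kappa=\zeta^{1/4}$. While $I_t\le1-\kappa$, we have $Y_j(0)-I_t\ge\kappa Y_j(0)$. Therefore
$$Y_j(t)=(Y_j(0)-I_t)(1+O(K\kappa))\ge\kappa/2.\tag{8}$$
So $I$ reaches $1-\kappa$ at a time $t_1<\tau_i$, and no center is close to the mode before $t_1$.

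Applying (7) to the initially nearest center gives $I_t\le1+K\sqrt\zeta$. Hence a near center with $Y_j(0)\ge1+\kappa$ always has $Y_j\ge\kappa/2$. It remains to treat pairs $j\ne l$ with $Y_j(0),Y_l(0)\in[1,1+\kappa]$.

*Separation of a pair.* Put $N=N_j-N_l$, and define
$$v=\frac{2\zeta\nu}{p_is}\int_0^{1-\kappa}\sum_{g\in\{j,l\}}(Y_g(0)-t)^{2-2/\nu}\sum_{g\text{ near}}(Y_g(0)-t)^{-s/\nu}\,dt.$$
This number is fixed by our conditioning. It satisfies $\zeta/K\le v\le K\zeta$, where the upper bound uses $\int_0^1(1-t)^{-s/\nu}dt=\nu/2$.

Changing variables from time to $I$ and using (8) gives $\langle N\rangle_{t_1}=v(1+O(K\kappa))$. After $t_1$, (7) gives $Y_j,Y_l\le3\kappa$, so the further quadratic variation is at most $K\zeta\kappa$. Thus
$$|\langle N\rangle_t-v|\le K\zeta\kappa\qquad(t_1\le t\le\tau_i).$$

By the Dambis–Dubins–Schwarz theorem [20], $N_t=W(\langle N\rangle_t)$ for a Brownian motion $W$ under the conditional law. Bound the oscillation of $W$ near $v$. Except with probability $e^{-Q}$, throughout $[t_1,\tau_i]$,
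$$Y_j(t)-Y_l(t)=Y_j(0)-Y_l(0)+W(v)+O(K\sqrt{\zeta\kappa}).$$
The variable $W(v)$ is Gaussian with variance at least $\zeta/K$. So, except with probability $K\sqrt\kappa$, the right side has absolute value at least $\sqrt{\zeta\kappa}\ge\zeta$ throughout.

A union bound over pairs shows that at most one center at a time has $Y_j<\zeta$. Every other center has $\ell_j\ge\zeta$, which is $\zeta^3$ in the original units. ∎

Let $\tau_*$ be the first time at which one of the following occurs:

- a center reaches norm 3;
- a covered mode has $Z_i=4a^2$;
- two centers are within $\eta$ of one mode;
- a mode is still uncovered one unit of time after being approached.

**Lemma B.3.** $\mathbb P(\tau_*\le T)\le Q^{-2}$.

*Proof.* Lemma B.1 handles the first, second and fourth events. Lemma B.2 handles the third up to time $\tau_i$, and leaves every non-owner at distance at least $\zeta^3$ from $x_i$ at that time.

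For a non-owner $j$, consider $\chi(\ell_{ij})\ell_{ij}^{-1/2}$ on $[\tau_i,\tau_*\wedge T]$. Here $\chi$ is a smooth cutoff equal to 1 below $1/(4Q)$ and to 0 above $1/(2Q)$. By Lemma A.2(2), $|b_j|\le Q^3$ on its support. Since $d\ge3$, we have $\Delta\ell^{-1/2}\le-\frac14\ell^{-5/2}$. Where $\chi=1$, the drift is therefore at most
$$-\tfrac\zeta4\ell^{-5/2}+\tfrac12Q^3\ell^{-3/2}\le K\zeta^{-3/2}.$$
Elsewhere it is at most $K$. By optional stopping, the probability that $\ell_{ij}$ reaches $\eta$ is at most
$$\sqrt\eta\,(1+KT)\zeta^{-3/2}\le K\sqrt\zeta.$$
Sum these bounds over modes and centers. ∎

## C The time between captures

### C.1 Proof of Theorem 4.2

We have
$$-z^\top\nabla^2F_U\,z=\sum_{j\in V}z_j^\top G_jz_j-\sum_{i\in U}p_i(\partial_z\log q_i)^2,\qquad G_j=\sum_{i\in U}\frac{p_i}{q_i}\nabla_j^2\ell_{ij}^{-s}.$$
Since $\Delta\ell^{-s}=s(2+\alpha)\ell^{-s-2}$, the trace of $G_j$ is $(2+\alpha)M_j^U$. So there is a unit vector $v_j$ with $v_j^\top G_jv_j\ge(2+\alpha)M_j^U/d$.

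Consider directions $z_j=t_jv_j$. Require that $\partial_z\log q_i$ take the same value $\rho$ for all $i\in U$. This imposes $|U|-1$ homogeneous linear conditions on $|V|\ge|U|$ unknowns, so there is a nonzero solution.

For this solution, $\rho\sum_Up_i=-z\cdot\nabla F_U$. By Cauchy–Schwarz,
$$\sum_{i\in U}p_i(\partial_z\log q_i)^2=\frac{(z\cdot\nabla F_U)^2}{\sum_Up_i}\le\frac{D}{\sum_Up_i}\sum_jM_j^U|z_j|^2.$$
Substituting into the first display proves the theorem. ∎

### C.2 The reduced dynamics

A *quiet interval* starts at time 0, or at a covering time when every approached mode is covered. We require that the set $U$ of uncovered modes be nonempty. The interval ends when a mode in $U$ is approached, or at $\tau_*\wedge T$.

Let $V$ be the set of non-owners. Distinct modes have distinct owners, so $|V|\ge|U|$. In (3), take $\beta_i=\sum_{i'\notin U}|x_i-x_{i'}|^{-s}$.

For the rest of this appendix, $\theta=(\theta_j)_{j\in V}$, $r_{ij}=\ell_{ij}^{-s}/q_i$ and $M_j=M_j^U$. Define
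$$e_j=-\nabla_jF_U/M_j,\qquad b_j^U=(1+M_j)e_j,\qquad w_j=\sum_{i\in U}p_ir_{ij}.$$
Let $\mathcal D$ be the region where all $|\theta_j|\le4$ and all $\ell_{ij}\ge\epsilon/2$, for $i\in U$ and $j\in V$.

The functions $\log q_i$, $\log r_{ij}$, $\log w_j$ and $\log M_j$ are built from the $\log\ell_{ij}$ by linear operations and log-sum-exp. Also, $\theta_j+e_j$ is a softmax average of the $x_i$. Hence these functions, and $b^U$, are bounded by $K$ on $\mathcal D$ together with their first two derivatives. On $\mathcal D$ we also have
$$M_j\le K,\qquad w_j\le KM_j,\qquad r_{ij}\le KM_j.\tag{9}$$
There is no polynomial lower bound on $M_j$, and we will not need one.

**Lemma C.1.** *During a quiet interval, the drift of the centers in $V$ differs from $b^U$ by at most $\zeta^2$.*

*Proof.* Consider the weights $r_j(X)u(X-\theta_j)$ that define the true drift. On the uncovered modes, passing to power laws and moving each owner to its mode changes these weights by a relative error at most $Ka$. The resulting total is $M_j^U\ge Q^{-2}(\epsilon/4)^ss/16$.

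By (5), the covered modes have total weight at most $16s(6a/\eta)^s\eta^{-2}$. The ratio of the two totals is at most
$$K\big(24a/(\eta\epsilon)\big)^s\eta^{-2}\le Ka/\eta^3=K\eta.$$
Thus both the total weight and the weighted mean change by at most $K\eta$. The drift changes by at most $K\eta\le\zeta^2$. ∎

### C.3 A potential that controls every center

The loss hardly changes when a center with tiny $M_j$ moves. We therefore add the logarithms of the responsibilities to it. Let $L$ be the length of a quiet interval. All expectations are conditional on the past at its start.

**Lemma C.2.** $\displaystyle\mathbb E\int_0^L|b^U|^2dt\le K\omega^{-3}+K\omega^3\,\mathbb EL$.

*Proof.* Put $\Psi=-F_U+\omega^3\sum_j\log w_j$. With $D=\sum_lM_l|e_l|^2$, we have $-b^U\cdot\nabla F_U\ge D$. Differentiation gives
$$\nabla_l\log w_j=\mathbf 1_{l=j}\frac{M_j}{w_j}e_j-\sum_{i\in U}\frac{p_ir_{ij}}{w_j}\nabla_l\log q_i.$$
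By (9), $|\nabla_l\log q_i|\le Kr_{il}\le KM_l$. Therefore
$$b^U\cdot\nabla\log w_j\ge\frac{|b_j^U|^2}K-K\sum_lM_l|e_l|\ge\frac{|b_j^U|^2}K-K\sqrt D.$$
Summing over $j$ and completing the square in $\sqrt D$ gives
$$b^U\cdot\nabla\Psi\ge\omega^3|b^U|^2/K-K\omega^6.$$
In Itô's formula for $\Psi$, the Laplacian term and the error of Lemma C.1 total at most $K\zeta\le K\omega^6$. Since $|\Psi|\le K$, integration proves the claim. ∎

### C.4 Leaving a near-critical point

Put $T_0=Q^2$. Let $K_1$ be one plus the bound on the Jacobian of $b^U$ in $\mathcal D$.

**Lemma C.3.** *Suppose that at a stopping time in a quiet interval, the state $\theta^0$ satisfies $|b^U(\theta^0)|\le K_1\omega$. With conditional probability at least $0.45$, within time $T_0$ either the interval ends or $\theta$ leaves $\mathbb B(\theta^0,\omega)$.*

*Proof.* Evaluate the following at $\theta^0$:
$$H=-\nabla^2F_U,\qquad P_j=\frac{M_j}{1+M_j},\qquad A=P^{-1/2}HP^{-1/2},$$
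where $P$ is block diagonal with blocks $P_jI$. Differentiating (3) and using (9) gives
$$\|H_{jj}\|\le KP_j,\qquad\|H_{jl}\|\le KP_jP_l\quad(j\ne l).$$
So $A$ is symmetric with norm at most $K$. We have $D\le K\omega^2$ and $P_j\le M_j$. By Theorem 4.2, the top eigenvalue $\lambda$ of $A$ is at least $1/Q$. Let $v$ be a corresponding unit eigenvector.

*A well-conditioned change of variables.* The Jacobian of $b^U$ at $\theta^0$ has blocks $H_{jl}/P_j-e_j(\nabla_l\log M_j)^\top$. Since $|e_j|\le K\omega$, the Jacobian equals $P^{-1}H+O(K\omega)$ throughout $\mathbb B(\theta^0,\omega)\subset\mathcal D$.

Let $S$ be block diagonal with $S_j=\max(P_j,\omega)^{1/2}$. The $(j,l)$ blocks of $SP^{-1}HS^{-1}$ and $A$ agree if $j=l$, and also if $P_j,P_l\ge\omega$. In the remaining case, both have norm at most $KS_jS_l\le K\sqrt\omega$. Since $\|S\|\le1$ and $\|S^{-1}\|\le\omega^{-1/2}$, conjugating by $S$ turns every Jacobian on the ball into
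$$A+O(K\sqrt\omega).\tag{10}$$

*Two trajectories.* Let $\mathcal S$ be the set of driving paths for which neither alternative in the lemma occurs. Define a shift $\phi$ of the noise of the centers in $V$ by
$$\dot\phi=\tfrac1{10}\sqrt\omega\,S^{-1}v\,\mathbf 1_{[0,1]}.$$
Suppose both $B$ and $B+\phi$ belong to $\mathcal S$, with solutions $\theta$ and $\theta'$. By Lemma C.1 and (10), $y=S(\theta'-\theta)$ satisfies
$$\dot y=(A+E_t)y+\tfrac1{10}\sqrt{2\zeta\omega}\,v\,\mathbf 1_{[0,1]}+f_t,\qquad\|E_t\|\le K\sqrt\omega,\quad|f_t|\le2\zeta^2.$$

Put $c_0=\frac1{10}\sqrt{2\zeta\omega}\int_0^1e^{-\lambda t}dt$, so that $c_0\ge\sqrt{\zeta\omega}/K$. Since $\|e^{t(A-\lambda)}\|\le1$, Duhamel's formula and Gronwall's inequality give $|e^{-\lambda t}y_t|\le2c_0$ on $[0,T_0]$. Duhamel's formula then gives
$$|e^{-\lambda T_0}y_{T_0}-c_0v|\le T_0(2c_0K\sqrt\omega+2\zeta^2)\le c_0/2.$$
Thus $|y_{T_0}|\ge c_0e^Q/2>2\omega$. This is impossible if both solutions stay in the ball.

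Consequently $\mathbb P(B\in\mathcal S)+\mathbb P(B+\phi\in\mathcal S)\le1$. Since $\|\dot\phi\|_{L^2}\le1/10$, the Cameron–Martin theorem and Pinsker's inequality show that the two probabilities differ by at most $1/20$. Hence $\mathbb P(B\in\mathcal S)\le0.55$. ∎

**Lemma C.4.** $\mathbb EL\le\omega^{-6}$.

*Proof.* Divide the interval into windows of length $T_0$. Call a window *productive* if the interval ends in it, or if $\int|b^U|^2dt\ge\omega^2/(4T_0)$ over it.

Except with probability $Ke^{-Q}$, the noise and the error of Lemma C.1 move the state by at most $\omega/2$ in a window. In that case, leaving the ball of radius $\omega$ requires $\int|b^U|\,dt\ge\omega/2$. By Cauchy–Schwarz, the window is then productive.

If $|b^U|>K_1\omega$ at the start of a window and the state stays in that ball, then $|b^U|\ge\omega$ throughout, and the window is again productive. If $|b^U|\le K_1\omega$ at the start, Lemma C.3 applies. So every window that starts is productive with conditional probability at least $1/3$.

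The interval ends in only one window. Together with Lemma C.2, this gives
$$\Big(\frac{\mathbb EL}{3T_0}-1\Big)\frac{\omega^2}{4T_0}\le K\omega^{-3}+K\omega^3\,\mathbb EL.$$
Here $\mathbb EL\le T<\infty$, and the last term can be absorbed on the left. Thus $\mathbb EL\le K\omega^{-5}\le\omega^{-6}$. ∎

## D Proof of Theorem 4.1

*Continuous time.* Suppose $\tau_*>T$ and some mode is uncovered at time $T$. Then $[0,T]$ is covered by the quiet intervals and the intervals $[\sigma_i,\tau_i]$. The latter have total length at most $n$ within $[0,T]$. There are at most $n$ quiet intervals. By Lemma C.4 and Markov's inequality, this event has probability at most
$$\frac{n\omega^{-6}}{T-n}\le Q^{-2}.$$

Together with Lemma B.3, the following event therefore has probability at least $1-2Q^{-2}$. The path stays in $\mathbb B(0,3)^m$. At time $T$, every mode has one center within $2a$ and all other centers at distance at least $\eta$.

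*Discrete time.* Let $\tilde b$ be $b$ composed with the projection onto $\mathbb B(0,3)^m$. It is bounded by $\Lambda$ and $\Lambda$-Lipschitz. Consider (2) and (6) with drift $\tilde b$, and interpolate (2) in the usual way. By Girsanov's theorem, the relative entropy of the law of (2) with respect to that of (6) is
$$\frac1{4\zeta}\,\mathbb E\int_0^T\big|\tilde b(\theta_t)-\tilde b(\theta_{h\lfloor t/h\rfloor})\big|^2dt\le\Lambda h.$$
Choose $c_4$ so that this is at most $Q^{-4}$. By Pinsker's inequality, the event above has probability at least $1-3Q^{-2}\ge1-1/Q$ for the discrete process. On that event the projection is never used.

*Weights.* On the same event, (5) shows that the owner of mode $i$ has responsibility at least $1-\zeta$ for every point of $\mathbb B(x_i,\gamma)$. Its final weight is therefore within $\zeta$ of $p_i$, and the non-owners have total weight at most $\zeta$.

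By Lemma A.1(3), each component puts mass at least $1-\zeta$ within distance $a$ of its center. Hence
$$\big|q_{\theta,w}(\mathbb B(x_i,Q^{-2}))-p_i\big|\le3\zeta\le p_i/Q.$$
Since $2a\le Q^{-3}$, the proof is complete. ∎

## E Proof of Theorem 5.1

Let $R=4^{-1/\beta}/12$ and $\varphi(t)=(1+t^2/\gamma^2)^{\beta/2}$. For kernel (4), $u$ is nonincreasing and at most $2\gamma^{-2}$. Thus $h\le h(1+M_j)\le1$.

Suppose every center is within $4R$ of its starting site $z_\pm$. For a center $j$ with site $z$, compare the contributions of the two sites to $M_j$. Data at its own site have mass at least $1/m$, and satisfy $r_j\ge e^{-\varphi(5R)}/m$. Data at the other site satisfy $r_j\le e^{\varphi(5R)-\varphi(1-5R)}$, because that site has a center of its own. They also have a value of $u$ that is no larger.

For $\gamma\le R$, the ratio of the second contribution to the first is therefore at most
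$$m^2e^{2\varphi(5R)-\varphi(1-5R)}\le m^2\exp\big(-\tfrac12(2\gamma)^{-\beta}\big).$$
This is at most $R/2$ for a suitable $c_\beta$. It follows that $\bar x_j\in\mathbb B(z,2R)$.

Let $f$ be the distance from $\theta_j$ to $\mathbb B(z,2R)$. By convexity, the deterministic part of (2) multiplies $f$ by at most $1-h$. Put $\Phi=\exp(f^2/(16\zeta))$. The Gaussian integral for the noise, followed by the weighted arithmetic–geometric mean inequality, gives
$$\mathbb E[\Phi_{\rm next}\mid\theta]\le(1-h/4)^{-d/2}\,\Phi^{(1-h)^2/(1-h/4)}\le e^{dh/6}\Phi^{1-h}\le\Phi+he^{d/6}.$$

Initially $\Phi=1$. A center outside $\mathbb B(z,4R)$ has $\Phi\ge e^{R^2/(4\zeta)}$. Stop at the first exit of any center, and take a union bound over the $m$ centers. The probability of an exit within $T/h$ steps is at most
$$m(1+Te^{d/6})e^{-R^2/(4\zeta)}.$$
If there is no exit, the $m-1$ centers at $z_-$ remain at distance at least $1-5R>1/2$ from $\mathbb B(z_+,R)$. ∎
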